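\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\val}{\mathrm{val}\:}

\title{\bf Limits of the ball constraint in Lasserre's hierarchy for polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasserre's hierarchy approximates a polynomial optimization problem (POP) by primal-dual pairs of semidefinite programs (SDP), indexed by an order $d$. Josz and Henrion showed that a redundant ball constraint rules out a duality gap at every order. In this note we determine which constraints can replace the ball, among all strictly feasible systems of inequalities in at least two variables. At an order $d\geq2$, such a system removes the gap from every feasible POP if and only if its own moment relaxation has a bounded feasible set. At order one the criterion is strictly weaker. The system works at all large orders if and only if, in each direction, one of its even-degree leading forms is negative. Otherwise one POP keeps a gap at every order. We also show that the ball gives no control of dual attainment. For rational POPs with a ball constraint, the possible sets of orders $d\geq2$ with an optimal dual solution are exactly the sets that reduce to SDP feasibility in time polynomial in $d$. The primes are an example, and attainment at all orders is undecidable.
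\end{abstract}

\section{Introduction}

We study polynomial optimization problems (POP) of the form
\begin{equation}\label{eq:pop}
\begin{array}{ll}
\inf_x & f(x)\\
\mathrm{s.t.} & g_i(x)\geq0,\quad i=1,\ldots,m
\end{array}
\end{equation}
where $f,g_1,\ldots,g_m\in\R[x]$ and $x\in\R^n$. All constraints are inequalities, and the feasible set $K$ is always assumed nonempty. At each order $d$, Lasserre's hierarchy \cite{lasserre} bounds the infimum from below by two semidefinite programs (SDP): a primal problem on moments and a dual problem on sums of squares (SOS). We write $|x|$ for the Euclidean norm. Josz and Henrion \cite{jh} proved that the two bounds agree at every order under the following hypothesis.

\begin{assumption}\label{ball}
One of the constraints is $R^2-|x|^2\geq0$, for some $R>0$.
\end{assumption}

They recommend adding such a constraint whenever $K$ is bounded. One may ask whether a box, a polytope or another bounding set would serve equally well. One may also ask what the ball implies about the existence of an optimal dual solution.

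For the first question, fix a system $h=(h_1,\ldots,h_r)$ of polynomials of degree at most $2d$. We say that $h$ \emph{closes the gap at order $d$} if the primal and dual values of order $d$ agree for every POP in $n$ variables, with data of degree at most $2d$, whose constraints include $h_1\geq0,\ldots,h_r\geq0$. Requiring $h$ to be redundant gives the same notion, since a constraint can be listed twice. We consider all systems satisfying a mild condition.

\begin{assumption}\label{system}
It holds $n\geq2$, no $h_i$ is constant, and there is a point at which all the $h_i$ are positive.
\end{assumption}

Several sufficient conditions for a zero gap are known. It is enough that $K$ has an interior point \cite{lasserre,schweighofer}, or that the relaxations are formed modulo the vanishing ideal of $K$ \cite{marshall}. Tacchi \cite{tacchi} extended the result of \cite{jh} to generalized moment problems. For Archimedean POPs, in which some $R^2-|x|^2$ is an SOS combination of $1,g_1,\ldots,g_m$, Baldi and Mourrain \cite{bm} deduced from \cite{jh} that the dual bound lags the primal one by a bounded number of orders. In the other direction, Schweighofer \cite{schweighofer} found a gap at order one by minimizing $x_1x_2$ under a constraint $x_2^2\leq0$, and Pataki \cite{pataki} showed that badly behaved semidefinite systems share a common pattern. Sufficient conditions for dual attainment, and examples where it fails, are given in \cite{hms}. Deciding finite convergence of the hierarchy is NP-hard \cite{vargas}.

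In this note we characterize, order by order, the systems satisfying Assumption~\ref{system} that close the gap (Theorem~\ref{th:order}). The argument of \cite{jh} rests on boundedness of the primal feasible set. We show that from order two onwards this boundedness is necessary, while at order one it is not. For large orders the criterion becomes a sign condition on leading forms (Theorem~\ref{th:large}). For instance, $1-x_1^4-x_2^4\geq0$ can replace the ball in the plane, whereas $1-x_1^2-x_2^4\geq0$ and linear box constraints fail at every order.

For the second question, we characterize the sets of orders $d\geq2$ at which the dual optimum can be attained, for rational POPs satisfying Assumption~\ref{ball} (Theorem~\ref{th:attain}). Attainment at order $d$ is an SDP feasibility question of size polynomial in $d$, and this turns out to be the only restriction. Our examples have a linear objective and quartic constraints. Their number of variables depends on the prescribed set.

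\section{Proof of the criterion for closing the gap}

Let $g_0=h_0=1$, let $d_i=\lceil\deg g_i/2\rceil$, and let $d_{\min}$ be the least $d\geq1$ such that the data have degree at most $2d$. For $d\geq d_{\min}$ the primal problem is
\[
(P_d)~:~
\begin{array}{ll}
\inf_L & L(f)\\
\mathrm{s.t.} & L(1)=1\\
& L(g_ip^2)\geq0,\quad \deg p\leq d-d_i,\quad i=0,\ldots,m
\end{array}
\]
where $L$ is a linear functional on polynomials of degree at most $2d$. The dual problem is
\[
(D_d)~:~
\begin{array}{ll}
\sup_{\lambda,\sigma} & \lambda\\
\mathrm{s.t.} & f-\lambda=\sum_{i=0}^m\sigma_ig_i\\
& \sigma_i\text{ SOS},\quad\deg\sigma_i\leq2(d-d_i),\quad i=0,\ldots,m.
\end{array}
\]
We call the identity in $D_d$ a certificate. Affine changes of variables affect neither $\val P_d$ nor $\val D_d$. We use the following notation:
\begin{itemize}
\item $\mathcal P_d(g)$: the feasible set of $P_d$;
\item $\bar g_i$: the part of $g_i$ of degree $2d_i$, which is the leading form if $\deg g_i$ is even and zero otherwise;
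\item $\hat\sigma_i$: the part of the multiplier $\sigma_i$ of degree $2(d-d_i)$, which is again SOS;
\item $\mathcal C_d(g)$: the cone of linear functionals $\ell$ on forms of degree $2d$ such that $\ell(\bar g_ip^2)\geq0$ for all forms $p$ of degree $d-d_i$ and all $i=0,\ldots,m$.
\end{itemize}
Elements of $\mathcal C_d(g)$ are extended by zero in degrees below $2d$. As in \cite{jh}, we rely on the following fact \cite{trnovska}: if the set of optimal solutions of $P_d$ is nonempty and bounded, then $\val P_d=\val D_d$.

\begin{lemma}\label{lem:recession}
The recession cone of $\mathcal P_d(g)$ is $\mathcal C_d(g)$. The set $\mathcal P_d(g)$ is bounded if and only if there are SOS forms $\sigma_i$ of degree $2(d-d_i)$ with
\begin{equation}\label{eq:top}
\sum_{i=0}^m\sigma_i\bar g_i=-|x|^{2d}.
\end{equation}
\end{lemma}

\begin{proof}
A recession direction is a functional $\ell$ with $\ell(1)=0$ that satisfies the inequalities of $P_d$. If $\ell(p^2)=0$ whenever $\deg p\leq j$, then $\ell$ vanishes up to degree $j+d$ by the Cauchy--Schwarz inequality. Induction on $j=0,\ldots,d-1$ shows that $\ell$ vanishes up to degree $2d-1$. The inequalities then reduce to those defining $\mathcal C_d(g)$.

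Thus $\mathcal P_d(g)$ is bounded exactly when $\mathcal C_d(g)=\{0\}$. A nonzero $\ell\in\mathcal C_d(g)$ has $\ell(|x|^{2d})>0$, because $|x|^{2d}$ is a positive combination of the squares of all monomials of degree $d$. This is incompatible with \eqref{eq:top}. Conversely, if $\mathcal C_d(g)=\{0\}$, the convex cone of all left-hand sides of \eqref{eq:top} has a trivial dual cone, so it contains every form of degree $2d$.
\end{proof}

For a form $G$ of degree $2d-2$, let $Y_G$ be the matrix $(\ell(Gx_ix_j))_{i,j=1}^n$.

\begin{lemma}\label{lem:singular}
Let $n,d\geq2$ and let $\ell\in\mathcal C_d(g)$ be nonzero. For some $G$, the matrix $Y_G$ is positive semidefinite, singular and nonzero.
\end{lemma}

\begin{proof}
For $G_0=|x|^{2d-2}$, the matrix $Y_{G_0}$ is positive semidefinite with positive trace. If it is singular we are done, so assume that it is positive definite. If some $Y_G$ is not a multiple of $Y_{G_0}$, take $G-\lambda G_0$, where $\lambda$ is the least eigenvalue of $Y_{G_0}^{-1}Y_G$.

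In the remaining case, a linear change of variables makes every $Y_G$ a multiple $c(G)I$ of the identity. For any form $F$ of degree $2d-4$ and any $i\neq j$,
\[
c(Fx_i^2)=\ell(Fx_i^2x_j^2)=(Y_{Fx_ix_j})_{ij}=0.
\]
Hence, in the new variables, $\ell(|x|^{2d})=n\,c(|x|^{2d-2})=0$, a contradiction.
\end{proof}

\begin{theorem}\label{th:order}
Let $h$ satisfy Assumption~\ref{system} and have degree at most $2d$.
\begin{itemize}
\item[(i)] For $d\geq2$, $h$ closes the gap at order $d$ if and only if $\mathcal P_d(h)$ is bounded.
\item[(ii)] For $d=1$, $h$ closes the gap at order $d$ if and only if the matrix $(\ell(x_ix_j))_{i,j}$ is positive definite for every nonzero $\ell\in\mathcal C_1(h)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Take a POP whose constraints $g$ include $h$. In case (i), $\mathcal P_d(g)\subset\mathcal P_d(h)$ is nonempty and compact, and we conclude as in \cite{jh}.

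In case (ii), if $\ell(f)>0$ for all nonzero $\ell\in\mathcal C_1(g)$, then the optimal set is again nonempty and bounded. Otherwise some nonzero $\ell\in\mathcal C_1(g)\subset\mathcal C_1(h)$ has $\ell(f)\leq0$. Consider the linear program of minimizing $L(f)$ subject to $L(1)=1$ and $L(g_i)\geq0$ for all $i$. If $L$ is feasible for it, then $L+a\ell$ is feasible for $P_1$ when $a$ is large, by positive definiteness, and its cost is no greater. So $\val P_1$ is the value of the linear program. If this value is finite, linear programming duality gives a certificate attaining it. If it is $-\infty$, so is $\val D_1$.

\emph{Necessity.} Suppose that the condition fails. There are $\ell\in\mathcal C_d(h)$ and $G$ such that $Y_G$ is positive semidefinite, singular and nonzero: use Lemma~\ref{lem:singular} if $d\geq2$, and $G=1$ if $d=1$. Choose affine coordinates in which all $h_i(0)$ are positive and $Y_G$ is diagonal, with $(Y_G)_{11}=0<(Y_G)_{22}$.

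If $d=1$, let $\gamma=1$. If $d\geq2$, let $\gamma=G+w$, where $w$ is a linear form that does not divide $G$ and is not a multiple of $x_1$. Consider the following weighted version of Schweighofer's example:
\[
\inf\ \gamma x_1x_2\quad\mathrm{s.t.}\quad\gamma\geq0,\quad-\gamma x_1^2\geq0,\quad h_1\geq0,\ldots,h_r\geq0.
\]
The origin is feasible. For any feasible $L$, the form $(p,q)\mapsto L(\gamma pq)$ is positive semidefinite on affine polynomials, and $L(\gamma x_1^2)=0$. Hence $L(\gamma x_1x_2)=0$ and $\val P_d=0$.

Assume that $\val D_d=0$. There is then a sequence of certificates
\begin{equation}\label{eq:cert1}
\gamma x_1x_2+\varepsilon=\gamma(\tau-cx_1^2)+\sum_{i=0}^r\sigma_ih_i,\qquad\varepsilon\to0,
\end{equation}
where $c\geq0$ and $\tau$ is a sum of squares of affine polynomials. When $d=1$ we merge $\sigma_0$ into $\tau$. Apply $\ell$ to \eqref{eq:cert1}. It vanishes on the left-hand side and on $\gamma x_1^2$, and it is nonnegative on the other terms. So $\ell(\gamma\tau)=0$. As $Y_G$ is diagonal with $(Y_G)_{22}>0$, the polynomial $\tau$ does not involve $x_2$.

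We claim that all $\sigma_i$ tend to zero. Take a small closed ball around the origin on which $h_0,\ldots,h_r\geq\delta>0$, and let $Z$ be the set of its feasible points. On $Z$ we have $\gamma x_1=0$ and $\gamma\tau\geq0$, so $0\leq\sigma_i\leq\varepsilon/\delta$. This proves the claim for $d=1$, where the $\sigma_i$ are constants.

Let $d\geq2$. The homogenization $G+wx_0^{2d-3}$ of $\gamma$ is primitive as a polynomial in $x_0$, and its reversal satisfies Eisenstein's criterion at $w$. Hence $\gamma$ is irreducible. Its linear part at the origin is $w$, so $Z$ contains a smooth piece of dimension $n-1$ of $\{\gamma=0\}$, as well as an open piece of the hyperplane $\{x_1=0\}$. A polynomial vanishing on $Z$ is therefore divisible by $\gamma x_1$, which has degree $2d-1>d$. Thus $\max_Z|p|$ is a norm on polynomials of degree at most $d$. Writing each $\sigma_i$ as a sum of a bounded number of squares proves the claim.

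Now \eqref{eq:cert1} gives $\gamma\cdot(x_1x_2-\tau+cx_1^2)\to0$, and hence $x_1x_2-\tau+cx_1^2\to0$. This is impossible, since the coefficient of $x_1x_2$ equals one.
\end{proof}

Multiplying \eqref{eq:top} by $|x|^2$ shows that a system closing the gap at an order $d\geq2$ closes it at all higher orders. Order one is a true exception. Let $(p_j,q_j)$ be the coordinates of $\R^2$ rotated by $j\pi/4$, and let
\[
h_j=1+3p_j^2-q_j^2,\qquad j=1,2,3,4.
\]
This system closes the gap at every order except $d=2$. Indeed, the matrix $Y$ of an element of $\mathcal C_1(h)$ has $|Y_{11}-Y_{22}|$ and $2|Y_{12}|$ at most $\frac12\mathrm{trace}\:Y$, so $8\det Y\geq(\mathrm{trace}\:Y)^2$. The standard Gaussian expectation belongs to $\mathcal C_2(h)$, since it maps $\bar h_j\,(ap_j+bq_j)^2$ to $8a^2$. Finally, $2\sum_jq_j^4\bar h_j=-|x|^6$.

The counterexample in Theorem~\ref{th:order} depends on $d$. To treat all orders with one POP, we use a univariate problem of the kind introduced by Stengle \cite{stengle}. The next lemma is a variant of the exact computations of Henrion \cite{henrion} and of Henrion and Safey El Din \cite{hs}, and it follows their method.

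\begin{lemma}\label{lem:uni}
Let $d\geq2$ and $\kappa=(2d-1)(2d-3)$. There are polynomials $A,B$ of degrees $d-1,d-2$ such that
\begin{equation}\label{eq:pell}
1+\kappa t=(1-t)A(t)^2+t^3B(t)^2.
\end{equation}
The zero set $\Xi$ of $(1-t)A$ consists of one point in $(-1,0)$ and $d-1$ points in $(0,1]$, and $B$ has no zero in $\Xi$. There is a probability measure $\mu$ with support $\Xi$ and mean $-1/\kappa$ such that $\int t^3p^2d\mu\geq0$ whenever $\deg p\leq d-2$, with equality exactly for $p\in\R B$.
\end{lemma}

\begin{proof}
Let $t=\sin^2\varphi$ and
\[
\zeta(\varphi)=\tfrac12e^{\mathrm i(2d-3)\varphi}\left((2d-1)-(2d-3)e^{2\mathrm i\varphi}\right).
\]
Then $|\zeta|^2=1+\kappa t$, and $\mathrm{Re}\,\zeta=A(t)\cos\varphi$ with $\deg A=d-1$. The imaginary part is an odd polynomial of degree $2d-1$ in $\sin\varphi$, with zero derivative at $0$. So it equals $B(t)\sin^3\varphi$ with $\deg B=d-2$. This gives \eqref{eq:pell}.

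The last factor of $\zeta$ has positive real part, and it is real at $0$ and $\pi/2$. So the continuous argument of $\zeta$ goes from $0$ to $(2d-3)\pi/2$ on $[0,\pi/2]$. It takes the values $j\pi/2$ at points corresponding to some $0<t_1<\cdots<t_{2d-3}=1$. For odd $j$, $t_j$ is a zero of $H=(1-t)A$. For even $j$, it is a zero of $B$.

Next, $A(0)=1$. Taking $\varphi=\mathrm i\psi$ with $\sinh\psi=1$, so that $\cosh2\psi=3$, gives
\[
2A(-1)\cosh\psi=(2d-1)\cosh((2d-3)\psi)-(2d-3)\cosh((2d-1)\psi)<0,
\]
because $\cosh((2d-1)\psi)>3\cosh((2d-3)\psi)$. Hence $A$ has a zero in $(-1,0)$. We have now found all zeros of $H$ and $B$. Between consecutive points of $\Xi$, the polynomial $t^3B$ changes sign exactly once, so $t^3BH'$ has constant sign on $\Xi$. Let $\mu$ have weights proportional to $1/(t^3BH')$.

The form $\beta(p,q)=\int t^3pq\,d\mu$ has signature $(d-1,1)$ on polynomials of degree at most $d-1$. By Lagrange interpolation, $\beta(B,p)$ is a nonzero constant times the coefficient of $t^{d-1}$ in $p$. So $B$ is isotropic, and its orthogonal complement consists of the polynomials of degree at most $d-2$. In this signature, $\beta$ is positive semidefinite on the complement, with kernel $\R B$. Integrating \eqref{eq:pell} gives the mean.
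\end{proof}

\begin{lemma}\label{lem:rigid}
Let $n\geq1$ and $d\geq2$. Suppose that
\[
\sum_{i=1}^n(x_i+1/\kappa)=\sum_{i=1}^n\sigma_ix_i^3+\rho,
\]
where the $\sigma_i$ are SOS of degree at most $2d-4$ and $\rho\geq0$ on $[-1,1]^n$. Then $\rho$ vanishes on the grid $\Xi^n$ and $\sigma_i=B(x_i)^2/\kappa$.
\end{lemma}

\begin{proof}
Integrate against $\mu^{\otimes n}$. The left-hand side gives zero. Each term on the right gives a nonnegative number, by Lemma~\ref{lem:uni} and Fubini's theorem. Hence $\rho$ vanishes on the grid. Moreover, if $p^2$ is one of the squares in $\sigma_i$, then $p$ is a multiple of $B(x_i)$ on each grid line in direction $i$.

As $\deg p\leq d-2$, there is a constant $c$ such that $p-cB(x_i)$ has degree below $d-2$ in $x_i$. This difference vanishes on the grid, so it is zero. Thus $\sigma_i=c_iB(x_i)^2/\kappa$ with constants $c_i$. By \eqref{eq:pell}, the sum $\sum_i(1-c_i)x_i^3B(x_i)^2$ vanishes on the grid. Since $t^3B^2$ takes both signs on $\Xi$, varying $x_i$ alone gives $c_i=1$.
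\end{proof}

\begin{theorem}\label{th:large}
Let $h$ satisfy Assumption~\ref{system}. If for every $u\neq0$ some $\bar h_i(u)$ is negative, then $h$ closes the gap at all sufficiently large orders. Otherwise there is an Archimedean POP, with linear objective and constraints of degree at most three, for which $h$ is redundant and for which, after adding $h$,
\[
-\infty<\val D_d<\val P_d\qquad\text{for every }d\geq d_{\min}.
\]
\end{theorem}

\begin{proof}
In the first case the inequalities $\bar h_i\geq0$ have no solution on the unit sphere. By Putinar's theorem \cite{putinar}, there are SOS polynomials with $\sum_{i=0}^r\sigma_i\bar h_i=-1$ on the sphere. We homogenize as in \cite{klp}. Averaging over $x$ and $-x$ replaces each square by the squares of an even and an odd polynomial, and each of these two polynomials agrees with a form on the sphere. Multiplying the terms by powers of $|x|^2$ gives \eqref{eq:top} for $h$ and all large $d$. Lemma~\ref{lem:recession} and Theorem~\ref{th:order} apply.

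Now suppose that $u\neq0$ and $\bar h_i(u)\geq0$ for all $i$. Choose affine coordinates in which $u=(1,0,\ldots,0)$ and all $h_i$ are positive on $[-1,1]\times\{0\}$. Consider
\[
\begin{array}{ll}
\inf & x_1\\
\mathrm{s.t.} & x_1^3\geq0,\quad1-x_1+x_1x_2\geq0,\quad-x_2^2-\cdots-x_n^2\geq0,\\
& 2\pm x_j\geq0,\quad j=1,\ldots,n.
\end{array}
\]
The feasible set is $[0,1]\times\{0\}$. The POP is Archimedean because $4(4-t^2)=(2+t)^2(2-t)+(2-t)^2(2+t)$. Add $h$, and count the polynomials $2\pm x_j$ among the $h_i$, which preserves our hypotheses. Clearly $\val D_d\geq-2$.

For a feasible $L$ and $j\geq2$, we have $L(x_j^2p^2)=0$ when $\deg p\leq d-1$. By Cauchy--Schwarz, $L(x_jq)=0$ when $\deg q\leq2d-1$. So \eqref{eq:pell} yields $L(x_1)\geq-1/\kappa$. Integration against $\mu$ on the first axis is feasible, so $\val P_d=-1/\kappa$.

Assume that there are certificates
\[
x_1-\lambda=\sigma x_1^3+\tau\,(1-x_1+x_1x_2)-\omega\sum_{j\geq2}x_j^2+\sum_{i=0}^r\sigma_ih_i
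\]
with $\lambda\to-1/\kappa$. Their parts of degree $2d$ read
\[
\hat\tau x_1x_2-\hat\omega\sum_{j\geq2}x_j^2+\sum_{i=0}^r\hat\sigma_i\bar h_i=0.
\]
Evaluation at $u$ gives $\hat\sigma_i(u)\bar h_i(u)=0$ for each $i$. An SOS has zero gradient at its zeros, so $\bar h_i(u)\nabla\hat\sigma_i(u)=0$ as well. Differentiating in $x_2$ at $u$, we obtain
\begin{equation}\label{eq:lead}
\hat\tau(u)=-\sum_{i=1}^r\hat\sigma_i(u)\,\frac{\partial\bar h_i}{\partial x_2}(u).
\end{equation}

Restrict the certificates to the first axis. All terms are nonnegative on $[0,1]$, so the univariate polynomials $\sigma,\tau,\sigma_i$ are bounded. Along a subsequence they converge to SOS polynomials, denoted by the same letters, with
\[
t+1/\kappa=\sigma t^3+\tau\,(1-t)+\sum_{i=0}^r\sigma_i\,h_i(t,0).
\]
By Lemma~\ref{lem:rigid}, $\sigma=B^2/\kappa$ and each $\sigma_i$ has $d$ real zeros. For $i\geq1$ we have $\deg\sigma_i\leq2d-2$, so $\sigma_i=0$. Passing to the limit in \eqref{eq:lead} gives $\deg\tau<2d-2$. But then $\sigma_0=t+1/\kappa-t^3B^2/\kappa-\tau\,(1-t)$ has odd degree $2d-1$, a contradiction.
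\end{proof}

As an illustration, take one constraint $h_1$ of degree $2k$ satisfying Assumption~\ref{system}. It closes the gap at all large orders exactly when $-\bar h_1$ is positive definite. It does so at all orders $d\geq k$ exactly when $-\bar h_1-\varepsilon|x|^{2k}$ is SOS for some $\varepsilon>0$.

\section{Proof of the characterization of dual attainment}

An SDP feasibility problem asks for a matrix $Y\succeq0$ satisfying given linear equations with rational coefficients. We call a set $S\subset\{2,3,\ldots\}$ \emph{SDP-decidable} if an algorithm maps each $d$ to such a problem, feasible if and only if $d\in S$, in time polynomial in $d$ (rather than in $\log d$). Every set decidable in time polynomial in $d$ is SDP-decidable.

The idea is that Lemma~\ref{lem:rigid} forces the powers $x_i^{2d-4}$ to appear in an optimal certificate. Further constraints impose linear equations on the leading forms of the multipliers, and these equations carry out a computation on input $d$.

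A \emph{form system} in $x_1,\ldots,x_n$ is a finite list of equations $\sum_ja_{lj}u_j=0$. Each unknown $u_j$ is declared to be an SOS form, either of degree $2k$ or of degree $2k+2$. Its coefficients $a_{lj}$ are accordingly cubic or linear forms, rational and independent of $k$. The unknowns $u_1,\ldots,u_n$ have degree $2k$, and every other unknown occurs in some equation. The system is \emph{solvable at level} $k\in\N$ if it has a solution with $u_i=x_i^{2k}$ for $i\leq n$.

\begin{lemma}\label{lem:pop}
Given a form system with $n\geq2$, introduce a variable $e_l$ for each equation, let $R^2\geq n$, and consider the POP
\[
\begin{array}{ll}
\inf_{x,e} & x_1+\cdots+x_n\\
\mathrm{s.t.} & x_i^3+\sum_le_la_{li}(x)\geq0,\quad1-x_i\geq0\quad(i\leq n),\\
& \sum_le_la_{lj}(x)\geq0\quad(j>n),\qquad\pm e_l\geq0\quad(\text{all }l),\\
& -|e|^2\geq0,\qquad R^2-|x|^2-|e|^2\geq0.
\end{array}
\]
For $d\geq2$, problem $D_d$ has an optimal solution if and only if the form system is solvable at level $d-2$.
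\end{lemma}

\begin{proof}
As in the proof of Theorem~\ref{th:large}, a feasible $L$ vanishes on all multiples of the $e_l$. Identity \eqref{eq:pell} and the measure $\mu^{\otimes n}$ on $\{e=0\}$ give $\val P_d=-n/\kappa$. By \cite{jh}, this is also $\val D_d$. Write $\sigma_j$ for the multiplier of the constraint containing the $a_{lj}$, and $b>0$ for the leading coefficient of $B^2/\kappa$.

Given a solution of the system, take $\sigma_i=B(x_i)^2/\kappa$ for $i\leq n$ and $\sigma_j=bu_j$ for $j>n$, and multiply $1-x_i$ by $A(x_i)^2/\kappa$. These terms add up to
\[
f+n/\kappa+\sum_le_l\sum_ja_{lj}\sigma_j.
\]
In each inner sum the part of degree $2d-1$ vanishes. The sum is thus a difference of two SOS of degree at most $2d-2$, and the multipliers of $\pm e_l$ cancel its contribution.

Conversely, take an optimal certificate, with SOS term $\sigma_0$ and ball multiplier $\omega$. Set $e=0$. By Lemma~\ref{lem:rigid}, $\sigma_i(x,0)=B(x_i)^2/\kappa$ for $1\leq i\leq n$, and $\omega(x,0)$ vanishes on $\Xi^n$ except possibly at $(1,\ldots,1)$. By interpolation, a polynomial of degree at most $d-1$ with these zeros is a multiple of $\prod_iA(x_i)$, which has degree $n(d-1)>d-1$. Hence $\omega(x,0)=0$. It follows that $\sigma_0(x,0)$ has degree at most $2d-1$, and so at most $2d-2$.

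Differentiate the certificate in $e_l$ at $e=0$, and keep the part of degree $2d-1$ in $x$. The ball term contributes nothing, because $\omega$ vanishes to second order along $\{e=0\}$. A square $p^2$ in $\sigma_0$ contributes nothing, because $p(x,0)$ and $\partial p/\partial e_l$ have degree at most $d-1$. By the degree bounds on the other multipliers, all that remains is
\[
\sum_ja_{lj}(x)\,\hat\sigma_j(x,0)=0.
\]
So the forms $u_j=\hat\sigma_j(x,0)/b$ solve the system at level $d-2$.
\end{proof}

We reach form systems through an intermediate language. A \emph{rule} consists of rationals $c_0,\ldots,c_N$ and a polynomial $\Pi$ with integer coefficients. At level $k$ it requires of a symmetric, finitely supported matrix $X=(X_{ij})_{i,j\in\N}$ that
\[
\sum_{p=1}^Nc_pX_{i_{2p-1}i_{2p}}=c_0\qquad\text{for all }i\in\N^{2N}\text{ with }\Pi(k,i)=0.
\]
A \emph{program} is a finite list of rules in which all these zeros $i$ are bounded by a polynomial in $k$. It \emph{accepts} $k$ if it has a solution $X\succeq0$ with entries in $[-1,1]$, and it \emph{rejects} $k$ if it has no solution $X\succeq0$. Indices with $c_p=0$ can serve as auxiliary or slack variables. The range of a rule may therefore be any polynomially bounded set described by polynomial equations and inequalities in $k$, the indices and auxiliary natural numbers.

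The next lemma uses two standard devices: repeated squaring, and the encoding of a computation by local constraints \cite{cook} and by linear programs \cite{dlr}.

\begin{lemma}\label{lem:program}
If $S$ is SDP-decidable, there is a program that accepts $k$ when $k+2\in S$ and rejects $k$ otherwise.
\end{lemma}

\begin{proof}
We first normalize the problem $Y\succeq0$, $\mathrm{trace}\:A_jY=b_j$ attached to $d=k+2$, whose data we may take to be integers. By \cite{pk}, if it is feasible then it has a solution with entries bounded by $2^{2^q}$, where $q$ is polynomial in its bit size. Replace $b_j$ by $b_js_q$, with new unknowns satisfying
\[
s_0=\tfrac12,\qquad\begin{pmatrix}1&s_i\\s_i&s_{i+1}\end{pmatrix}\succeq0,\quad i=0,\ldots,q-1.
\]
These conditions force $s_q\geq2^{-2^q}$ and allow equality. So feasibility is unchanged, and in the feasible case there is a solution with entries in $[-1,1]$.

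Divide each homogeneous equation by a power of two exceeding the sum of the absolute values of its coefficients. Using binary expansions, it can be evaluated by polynomially many halvings, additions and subtractions, with all results in $[-1,1]$. Store each result off the diagonal of a new $2\times2$ block, and view all blocks as disjoint principal submatrices of one matrix. We obtain a problem in a matrix $Y\succeq0$ of size $M$, a fixed power of $k+2$, whose equations have the form
\[
Y_{ab}+Y_{a'b'}-Y_{a''b''}=0\qquad\text{or}\qquad Y_{ab}-1=0.
\]
It is described by $M^6+M^2$ bits, one for each candidate equation in lexicographic order.

A one-tape Turing machine computes these bits from $k$ in unary, in polynomial time. Its computation is a table indexed by $0\leq t,p\leq T$, where $T$ is a sufficiently large fixed power of $k+2$, with entries in a finite alphabet $\Gamma$. The two outer columns hold a border symbol. Between them, row $0$ holds a start symbol, $k$ ones and blanks. Every other entry is a fixed function $\Phi$ of the three entries above it. We arrange that row $T$ shows the output in cells $2,3,\ldots$

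Introduce nonnegative unknown vectors $v(t,p)\in\R^\Gamma$ and $w(t,p)\in\R^{\Gamma^3}$. On row $0$ and the outer columns, set $v$ equal to the indicator of the correct symbol. For $0\leq t<T$ and $0<p<T$, require that $w(t,p)$ has marginals $v(t,p-1)$, $v(t,p)$, $v(t,p+1)$, and that its image under $\Phi$ is $v(t+1,p)$. By induction on $t$, the unique solution consists of the indicators of the true table.

For each candidate equation $E(Y)=0$, with its bit in cell $p$, introduce $z,z'\geq0$. Require that $E(Y)=3(z-z')$ and that $z+z'$ equals the entry of $v(T,p)$ at the symbol $0$. If the bit is one, this imposes $E(Y)=0$. If it is zero, this can be satisfied with $z,z'\in[0,1]$ whenever $Y$ has entries in $[-1,1]$.

Finally, put $Y_{ab}=X_{2a,2b}$, and place each nonnegative unknown on the diagonal of $X$ at its own odd index. Such an unknown has one of finitely many types and at most six labels in $\{0,\ldots,T\}$. Reading the labels as digits in base $T+1$, we can take its index to be a polynomial in $k$ and the labels. All our equations are then given by finitely many rules.
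\end{proof}

In the next lemma, Euler operators test polynomial equations on exponents. This device is known from undecidability proofs for differential equations \cite{adler}.

\begin{lemma}\label{lem:forms}
Given a program that accepts or rejects each $k$, there is a form system with $n\geq2$ that is solvable exactly at the accepted levels.
\end{lemma}

\begin{proof}
Pad the rules to a common length $N$, leaving one spare index. For $a\in\N^s$, let $|a|=a_1+\cdots+a_s$ and
\[
\nu(a)=\sum_{j=1}^s\binom{a_1+\cdots+a_j+j-1}{j}.
\]
This polynomial is the bijection $\N^s\to\N$ of the combinatorial number system. It maps $\{|a|\leq t\}$ onto the first $\binom{t+s}{s}$ natural numbers. Choose $s\geq2$ larger than the degree of the bound on the indices, and then $k_0$ large. For $k\geq k_0$, and any value at most $k$ of the spare index,
\begin{equation}\label{eq:range}
\Pi(k,\nu(a^1),\ldots,\nu(a^{2N}))=0\quad\Longrightarrow\quad|a^1|+\cdots+|a^{2N}|\leq k.
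\end{equation}
Restrict every rule to $k\geq k_0$ by equating the spare index to $k-k_0$. Add the rule $0=1$, in force when all indices vanish and $k$ is a rejected level below $k_0$. The new program accepts and rejects the same levels, and \eqref{eq:range} holds for all $k$.

Let $V$ consist of a variable $x_0$ and blocks $x^1,\ldots,x^{2N}$ of $s$ variables each. The variables of the form system are those of $V$ and of a copy $V'=\{z':z\in V\}$. The power $z^{2k}$ of each variable is available as one of the first $n$ unknowns. Equations of degree below $2k+3$ are allowed, since we can multiply them by a power of $x_0$. So are arbitrary unknown forms of degree $2k$, as differences of two SOS. A congruence $u\equiv v$ modulo linear forms $\lambda_j$ whose span does not contain $x_0$ is expressed by $x_0(u-v)=\sum_j\lambda_jq_j$, with arbitrary unknowns $q_j$. We combine five constructions.

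\emph{(a) Restricting the variables.} Say that $u$ is \emph{confined} to a nonempty set $U$ of variables if both forms $\sum_{z\in U}z^{2k}\pm u$ are SOS. Then $u$ is bounded in the other variables, so it does not involve them. Conversely, a form in $U$ is confined to $U$ if the sum $\|u\|_1$ of the absolute values of its coefficients is at most one. This is clear for $k=0$. For $k>0$ it follows, by sign changes and convexity, from Hurwitz's theorem \cite{hurwitz} that $\sum_i\alpha_ix_i^{2k}-2kx^\alpha$ is SOS when $|\alpha|=2k$. We postpone this size condition to the end of the proof.

\emph{(b) A small constant.} Let $\eta>0$ be a rational number, to be chosen later. Confine $F_0$ to $\{x_0\}$ and require $F_0\equiv\eta(x_0')^{2k}$ modulo $x_0'-\eta x_0$. This says that $F_0=\eta^{2k+1}x_0^{2k}$.

\emph{(c) Euler operators.} For $z\in V$ let $\theta_z=z\,\partial/\partial z$. Confine $u,w$ to $V$ and $v$ to $V'$, and require
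\[
z^2(v-u)-z(z'-z)w=(z'-z)^2q+z\sum_{\xi\in V\setminus\{z\}}(\xi'-\xi)q_\xi
\]
with arbitrary unknowns $q,q_\xi$. Setting $V'=V$ shows that $v$ is the copy of $u$. Differentiating in $z'$ and then setting $V'=V$ shows that $w=\theta_zu$. Conversely, for these $v$ and $w$, Taylor's formula supplies $q$ and the $q_\xi$. By iteration we can apply any fixed rational polynomial in the $\theta_z$ to a form in $V$.

\emph{(d) Copying coefficients.} Index the coefficients of a form in $V$ by the exponents of the variables other than $x_0$. Let $z\neq x_0$ be a variable absent from $u$. Confine $w$ to $V$ and require
\[
x_0(1+\theta_{x_0})(w-u)=z\,\theta_{x_0}w.
\]
With $i$ the exponent of $z$ and $\alpha$ the other exponents, this reads $w_{i,\alpha}-u_{i,\alpha}=w_{i-1,\alpha}$ for $i+|\alpha|\leq2k$, where $w_{-1,\alpha}=0$. So it says that $w_{i,\alpha}=u_{0,\alpha}$ for all these $(i,\alpha)$.

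\emph{(e) A positive semidefinite matrix.} Confine $U_1$ to $(x_0,x^1)$, $U_2$ to $(x_0,x^2)$ and $F_1$ to $(x_0,x^1,x^2)$. With two distinct variables $y_1,y_2\in V'$, require
\[
y_1^2U_1+2y_1y_2F_1+y_2^2U_2\ \text{ SOS},\qquad U_1+U_2\equiv2F_1\ \text{ modulo }x^1-x^2.
\]
By homogeneity in $(y_1,y_2)$, the SOS has the form $\sum_j(y_1p_j+y_2q_j)^2$, with forms $p_j,q_j$ of degree $k$ free of $y_1,y_2$. From $\sum p_j^2=U_1$ and $\sum q_j^2=U_2$, we see that $p_j$ involves only $(x_0,x^1)$ and $q_j$ only $(x_0,x^2)$. The congruence says that $\sum(p_j-q_j)^2$ vanishes when $x^1=x^2$, so $q_j$ is a copy of $p_j$. Hence
\[
F_1=\sum_{|a|,|b|\leq k}X_{\nu(a)\nu(b)}\,x_0^{2k-|a|-|b|}(x^1)^a(x^2)^b\qquad\text{with }X\succeq0.
\]
Conversely, every such $F_1$ arises, with $U_1$ and $U_2$ obtained from it by identifying $x^1$ and $x^2$. We extend $X$ by zero.

We now assemble the system. For $p=2,\ldots,N$, confine $F_p$ to $(x_0,x^{2p-1},x^{2p})$ and make it a copy of $F_1$, by a congruence modulo $x^{2p-1}-x^1$ and $x^{2p}-x^2$. For $p=0,\ldots,N$, apply (d) to $F_p$ successively in all variables of $V$ outside its confining set, and call the result $W_p$. At the exponent $(a^1,\ldots,a^{2N})$, the form $W_0$ has coefficient $\eta^{2k+1}$, and for $p\geq1$ the form $W_p$ has coefficient $X_{\nu(a^{2p-1})\nu(a^{2p})}$. For each rule, confine a new unknown $Q$ to $V$ and use (c) to require
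\begin{equation}\label{eq:rule}
\sum_{p=1}^Nc_pW_p-c_0W_0=\Pi\Big(\tfrac12\sum_{z\in V}\theta_z,\ \nu(\theta_{x^1}),\ldots,\nu(\theta_{x^{2N}})\Big)Q.
\end{equation}
The operator multiplies each monomial by the integer $\Pi(k,\nu(a^1),\ldots,\nu(a^{2N}))$. By \eqref{eq:range}, any solution of the form system thus gives a positive semidefinite solution $\eta^{-2k-1}X$ of the program. So the system is not solvable at rejected levels.

If $k$ is accepted, take a solution with entries in $[-1,1]$. By \eqref{eq:range} we may truncate it to the indices $\nu(a)$ with $|a|\leq k$. Multiply it by $\eta^{2k+1}$ and define all the forms as above. Solve \eqref{eq:rule} coefficientwise, dividing by the value of $\Pi$ where it is nonzero and taking zero elsewhere. Each of the finitely many confined forms then satisfies $\|u\|_1\leq\eta^{2k+1}(k+2)^C$, where $C$ is computable from the program and independent of $k$ and $\eta$. With $\eta=2^{-C}$, the size condition in (a) holds at every level.
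\end{proof}

\begin{theorem}\label{th:attain}
A set $S\subset\{2,3,\ldots\}$ is the set of orders $d\geq2$ at which $D_d$ has an optimal solution, for some POP with rational data satisfying Assumption~\ref{ball}, if and only if $S$ is SDP-decidable. The POP can be chosen with a linear objective, constraints of degree at most four and a redundant ball constraint. For such POPs, no algorithm decides whether $D_d$ has an optimal solution at every order, nor whether it has one at some order.
\end{theorem}

\begin{proof}
Under Assumption~\ref{ball}, problem $P_d$ has an optimal solution and $\val P_d=\val D_d$ \cite{jh}. So $D_d$ has an optimal solution exactly when there is a primal-dual feasible pair with $L(f)=\lambda$. For a fixed rational POP, this SDP feasibility problem can be written down in time polynomial in $d$.

The converse follows from Lemmas \ref{lem:program}, \ref{lem:forms} and \ref{lem:pop}, with $R=n$. The ball is redundant because the other constraints define $[0,1]^n\times\{0\}$.

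The POP can be computed from the algorithm defining $S$ and a polynomial bound on its running time. Given a Turing machine, let $S$ be the set of $d\geq2$ such that it runs for more than $d$ steps on empty input. The dual optimum is then attained at every order if and only if the machine never halts. With the complement of $S$, it is attained at some order if and only if the machine halts.
\end{proof}

\section{Conclusion}

Among strictly feasible systems in at least two variables, the substitutes for the ball at an order $d\geq2$ are exactly those whose leading forms satisfy \eqref{eq:top}. Compactness and the Archimedean property are not enough. In practice, this means that a box meant to exclude duality gaps should be written as $1-x_i^2\geq0$ rather than $1\pm x_i\geq0$. We have not classified univariate systems, nor systems without a strictly feasible point.

Even with the ball, the existence of an optimal certificate can depend on the order in any SDP-decidable way. For example, there is a quartic POP whose dual optimum is attained exactly at the prime orders. We do not know how few variables suffice for this, nor whether it can happen with quadratic constraints.

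\end{document}
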